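# Dimension-free complexity of a stochastic min-plus algorithm for switched multistage problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The value functions of a switched linear-quadratic problem are minima of exponentially many quadratic functions. The min-plus version of Tropical Dynamic Programming, adapted by Akian, Chancelier and Tran from an algorithm of Qu, keeps only those functions which are best at points drawn uniformly on a sphere. It converges almost surely, but covering a sphere takes a number of draws which is exponential in the dimension.

We determine when the algorithm escapes this cost. For stable problems, we bound its worst-case number of iterations from above and from below by the same infinite product, built from the singular values that measure how the modes differ. This number is bounded independently of the dimension if and only if these singular values are summable. For differences of rank $r$, decay rate $\rho$ and logarithmic horizons, its logarithm is equivalent to $\frac r2\log^2(1/\epsilon)/\log(1/\rho)$.

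We then give another selection function, which is valid but not tight. It replaces $r/2$ by $r/4$, and it is dimension-free as soon as the singular values tend to zero. No rule for selecting among the quadratic functions does better in either respect.

## 1 Introduction

We study a deterministic control problem with a state $x_t\in\mathbb R^n$, a continuous control $u_t\in\mathbb R^m$ and a *mode* $v_t$ chosen in a finite set $\mathbb V_t$:

$$
\min\ \sum_{t=0}^{T-1}c_t^{v_t}(x_t,u_t)+\psi(x_T)\qquad\text{s.t.}\quad x_{t+1}=f_t^{v_t}(x_t,u_t),\quad x_0\text{ given}. \tag{1}
$$

The dynamics are affine and the costs are convex quadratic. Set $\mathcal B_t^v(\phi)(x):=\min_u\big(c_t^v(x,u)+\phi(f_t^v(x,u))\big)$. The value functions solve

$$
V_T=\psi,\qquad V_t=\min_{v\in\mathbb V_t}\mathcal B_t^v(V_{t+1}).
$$

Each $\mathcal B_t^v$ commutes with minima and preserves convex quadratic functions. Hence $V_t$ is a minimum of quadratic functions, one for each sequence of modes.

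This structure underlies the method of McEneaney [14, 15], whose cost is polynomial in $n$ but exponential in the number of time steps. Qu [17] proposed to keep only the quadratic functions which are best at random points. Akian, Chancelier and Tran [1] adapted this idea to Problem (1), as an instance of their Tropical Dynamic Programming (TDP). They draw the points uniformly on a sphere and prove almost sure convergence. They also report good results after 40 iterations in dimension 25, although 40 points are very far from covering such a sphere. This leads to our question: *when does uniform sampling on the sphere bring the curse of dimensionality back, and when does it not?*

To our knowledge, the existing analyses of min-plus TDP and of its trajectory-based relatives are asymptotic [1, 2, 4]. Covering arguments, as used for point-based value iteration [16], lead to bounds of order $\epsilon^{-n}$. Gaubert, McEneaney and Qu [9] showed that approximating a smooth nondegenerate function by quadratics with a common Hessian requires of the order of $\epsilon^{-n/2}$ of them. Bach [5] observed that adaptive max-plus dictionaries can exploit a value function which depends on few variables. For Dual Dynamic Programming, the bounds of [11, 13, 18] are exponential in $n$. The dimension-free bound of [6] requires convexity, which Problem (1) lacks, and is doubly exponential in $T$.

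Our answer involves two features of the problem. The first is the rate $\rho<1$ at which optimal trajectories forget their initial state. The second is a sequence $s_1\ge s_2\ge\dots\ge0$ of singular values which measures how the modes differ from one another. Define

$$
\mathcal D(z):=\prod_{j=0}^{T-1}\prod_{i\ge1}\big(1+z\rho^js_i\big),\qquad
\mathcal N(z):=\prod_{j=0}^{T-1}\prod_{i\ge1}\max\big(1,z\rho^js_i\big)^{1/2}. \tag{2}
$$

Section 2 states the assumptions, and Section 3 proves a general bound on the number of iterations needed for accuracy $\epsilon$. We then apply it to two selection functions. Below, the constants $\lambda$ and $\Lambda$ do not depend on $n$, $m$, $T$ or the number of modes, and we omit a factor $T$ and a logarithmic factor in the upper bounds.

- For the algorithm of [1], the worst-case expected number of iterations lies between constant multiples of $\mathcal D(\lambda/(T\epsilon))$ and $\mathcal D(\Lambda T^2/\epsilon)$ (Section 4).
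- With a new selection function and the same draws, $\Lambda\,\mathcal N(\Lambda T^2/\epsilon)$ iterations suffice. In the worst case, any method which selects among the quadratic functions must keep $\mathcal N(\lambda/\epsilon)$ of them (Section 5).

Section 6 deduces the explicit rates and returns to the experiment of [1].

## 2 Notations and definitions

We use the following notations.

- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. For $W\succeq0$, we set $|h|_W^2:=\langle h,Wh\rangle$.
- The final cost $\psi$ is a convex quadratic polynomial. With $C_t^v\succeq0$ and $D_t^v\succ0$, the dynamics and costs are
$$f_t^v(x,u)=A_t^vx+B_t^vu+b_t^v,\qquad c_t^v(x,u)=\langle x,C_t^vx\rangle+2\langle a_t^v,x\rangle+\langle u,D_t^vu\rangle+d_t^v.$$
- A *word* at time $t$ is a sequence of modes $\sigma=(v_t,\dots,v_{T-1})$. Its *basic function* is $\phi_t^\sigma:=\mathcal B_t^{v_t}\circ\dots\circ\mathcal B_{T-1}^{v_{T-1}}(\psi)$. These functions form a finite set $\mathbf F_t$, and $V_t=\min_{\phi\in\mathbf F_t}\phi$.
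- With $G_t^v:=B_t^v(D_t^v)^{-1}(B_t^v)^{\mathsf T}$, we attach to each mode a symmetric matrix and a vector,
$$H_t^v:=\begin{pmatrix}C_t^v&(A_t^v)^{\mathsf T}\\A_t^v&-G_t^v\end{pmatrix},\qquad \eta_t^v:=\begin{pmatrix}a_t^v\\b_t^v\end{pmatrix}.$$

Fix a word $\sigma$ at time $t$ and a state $x$. Let $(x_i)_{t\le i\le T}$ be the optimal trajectory from $x_t=x$ when the modes are given by $\sigma$. Let $\phi_i$ be the basic function of $(v_i,\dots,v_{T-1})$. Set $p_i:=\frac12\nabla\phi_i(x_i)$ and $\zeta_i^\sigma(x):=(x_i,p_{i+1})$. The optimal control satisfies $D_i^{v_i}u_i+(B_i^{v_i})^{\mathsf T}p_{i+1}=0$. Together with the envelope theorem, this gives

$$
(p_i,x_{i+1})=H_i^{v_i}\zeta_i^\sigma(x)+\eta_i^{v_i}\quad(t\le i<T),\qquad p_T=\tfrac12\nabla\psi(x_T). \tag{3}
$$

The map $\zeta_i^\sigma$ is affine, and we denote its linear part by $Z_i^\sigma$.

Throughout, we fix $K\ge1$, $\rho\in(0,1)$ and a sequence $s_1\ge s_2\ge\dots\ge0$ with $s_1>0$.

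**Assumption 1 (Structural assumptions).**

(a) **Stability.** For every word $\sigma$ at time $t$ and every $t\le i<T$, we have $\|Z_i^\sigma\|\le K\rho^{i-t}$ and $|\zeta_i^\sigma(0)|\le K$.

(b) **Size of the switching.** For every $t$, there are a reference mode $o\in\mathbb V_t$ and a $2n\times2n$ matrix $S_t\succeq0$, whose $i$-th largest eigenvalue is at most $s_i$, such that
$$|(H_t^v-H_t^o)\zeta|\le|S_t\zeta|\quad\text{and}\quad|\langle\eta_t^v-\eta_t^o,\zeta\rangle|\le|S_t\zeta|\qquad\text{for all }v\in\mathbb V_t,\ \zeta\in\mathbb R^{2n}.$$

**Remark 1.** Item (a) holds when the state costs are uniformly positive definite and the Riccati iterates and affine terms are bounded (Appendix A). Item (b) restricts only the differences between modes. For instance, if switching alters $q$ fixed entries of $A_t$ in an arbitrarily large system, then $S_t$ can be taken of rank at most $2q$.

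A *selection function* $\mathcal S_t$ maps a nonempty set of candidates $\mathcal C\subset\mathbf F_t$ and a point $X\in\mathbb R^n$ to an element $\mathcal S_t[\mathcal C,X]$ of $\mathcal C$. Any such choice is valid in the sense of [1].

In [1, Section 6], the problem is homogenized, so that $\phi$ becomes $(x,y)\mapsto y^2\phi(x/y)$, and $(x,y)$ is drawn uniformly on the unit sphere of $\mathbb R^{n+1}$. Comparing homogenized functions at $(x,y)$ amounts to comparing the original ones at $x/y$. This point has the law of

$$
X=g/g_0,\qquad (g,g_0)\text{ a standard Gaussian vector in }\mathbb R^n\times\mathbb R. \tag{4}
$$

For the homogeneous problems of [1, Section 5], only the direction of $X$ matters, and it is uniform. Both cases are therefore covered by the following scheme.

> **Algorithm 1 (Min-plus TDP with uniform draws).** Set $F_T^k:=\{\psi\}$ for all $k$, and $F_t^0:=\emptyset$ for $t<T$. For $k=1,2,\dots$ and for $t$ from $T-1$ down to $0$:
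> 1. Draw $X_t^k$ according to (4), independently of all other draws.
> 2. Form the candidates $\mathcal C_t^k:=\{\mathcal B_t^v(\phi)\mid v\in\mathbb V_t,\ \phi\in F_{t+1}^k\}$.
> 3. Set $F_t^k:=F_t^{k-1}\cup\{\mathcal S_t[\mathcal C_t^k,X_t^k]\}$.

The functions $V_t^k:=\min_{\phi\in F_t^k}\phi$ are non-increasing in $k$ and lie above $V_t$. We study

$$
\tau_\epsilon:=\min\{k\mid V_0^k(x)\le V_0(x)+\epsilon\text{ for all }|x|\le1\}.
$$

For a given choice of selection functions, the *worst-case complexity* $\mathcal T(\epsilon)$ is the supremum of $\mathbb E\,\tau_\epsilon$ over all problems of horizon $T$ which satisfy Assumption 1. The dimensions and the numbers of modes are arbitrary in this supremum.

## 3 A general bound on the number of iterations

The basic functions may depend on all $n$ variables. Our first lemma shows that their differences are controlled by one matrix, which can be computed from the reference word $o=(o,\dots,o)$ at time $t$:

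$$
\Sigma_t:=2K\sqrt T\,\Big(\sum_{i=t}^{T-1}(Z_i^o)^{\mathsf T}S_i^2Z_i^o\Big)^{1/2}.
$$

**Lemma 2 (Differences of basic functions).** *Let Assumption 1 hold.*

1. *Let $\phi\in\mathbf F_t$ and $\chi:=\phi-\phi_t^o$. For every $x$, there is $q\in\mathbb R^n$ with $|q|\le|x|+1$ such that*
$$\big|\chi(x+h)-\chi(x)-2\langle q,\Sigma_th\rangle\big|\le|h|_{\Sigma_t}^2\qquad\text{for all }h. \tag{5}$$
2. *The $l$-th largest eigenvalue of $\Sigma_t$ is at most $2K^2T$ times the $l$-th largest of the numbers $\rho^js_i$, where $0\le j<T$ and $1\le i\le2n$.*

*Proof.* Let $\phi=\phi_t^\sigma$ and write $\frac12\nabla\chi(x)=\Delta x+w$, with $\Delta$ symmetric. Let $(\bar x_i,\bar p_i)$ be the difference between the solutions of (3) for $\sigma$ and for $o$, both started at $x$. Then $\bar x_t=0$, $\bar p_t=\Delta x+w$, and
$$(\bar p_i,\bar x_{i+1})=H_i^o(\bar x_i,\bar p_{i+1})+e_i,\qquad e_i:=(H_i^{v_i}-H_i^o)\zeta_i^\sigma(x)+\eta_i^{v_i}-\eta_i^o.$$
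Let $(h_i,y_i)$ be the linear part of the solution for $o$, started at $h_t=h$. It satisfies $Z_i^oh=(h_i,y_{i+1})$ and $(y_i,h_{i+1})=H_i^oZ_i^oh$. By symmetry of $H_i^o$,
$$\langle e_i,Z_i^oh\rangle=\big(\langle h_i,\bar p_i\rangle-\langle y_i,\bar x_i\rangle\big)-\big(\langle h_{i+1},\bar p_{i+1}\rangle-\langle y_{i+1},\bar x_{i+1}\rangle\big).$$
The term with index $T$ vanishes, because $\bar p_T=M_T\bar x_T$ and $y_T=M_Th_T$ with $M_T:=\frac12\nabla^2\psi$ symmetric. Summing over $i$, we obtain
$$\langle\Delta x+w,h\rangle=\sum_{i=t}^{T-1}\Big(\big\langle\zeta_i^\sigma(x),(H_i^{v_i}-H_i^o)Z_i^oh\big\rangle+\big\langle\eta_i^{v_i}-\eta_i^o,Z_i^oh\big\rangle\Big).$$

We identify the parts which are constant and linear in $x$, and apply Assumption 1. Both $|\langle w,h\rangle|$ and $|\Delta h|$ are then at most $2K\sum_i|S_iZ_i^oh|$, hence at most $|\Sigma_th|$ by the Cauchy–Schwarz inequality.

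It follows that $\Sigma_th\mapsto\langle\Delta x+w,h\rangle$ is a well-defined linear form on the range of $\Sigma_t$, with norm at most $|x|+1$. We let $q$ represent it. Moreover $\Delta^2\preceq\Sigma_t^2$, so $-\Sigma_t\preceq\Delta\preceq\Sigma_t$ by operator monotonicity of the square root. This proves (5).

For the second item, write $\Sigma_t^2=4K^2T\,\mathbf Z^{\mathsf T}\Gamma^2\mathbf Z$. Here $\Gamma$ is block diagonal with blocks $\rho^jS_{t+j}$, and $\mathbf Z$ stacks the matrices $\rho^{-j}Z_{t+j}^o$. Since $\|\mathbf Z\|\le K\sqrt T$, each singular value of $\Gamma\mathbf Z$ is at most $K\sqrt T$ times the corresponding eigenvalue of $\Gamma$. ∎

Next, we show that the draws cover a ball for the seminorm $|\cdot|_W$ in a time which depends only on the spectrum of $W$. The proof uses classical tools for Gaussian small balls, whose link with covering numbers is due to Kuelbs and Li [10].

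**Lemma 3 (Covering time).** *Let $W\succeq0$ and $R>0$. Set $\kappa:=1+R^2$ and*
$$Q:=(8\kappa)^{1/2}\det(I+9e^4\kappa W)^{1/2}.$$
*Draw independent points according to (4) until every $y$ with $|y|\le R$ satisfies $|X-y|_W\le1$ for some draw $X$. The expected number of draws is at most $Q(1+\log Q)$.*

*Proof.* Let $E:=\{h\mid|h|_W\le1/3\}$. We first prove that
$$\mathbb P(X\in y+E)\ge1/Q\qquad\text{whenever }|y|\le R. \tag{6}$$
Set $U:=9\kappa W$, $L:=(I+U)^{-1/2}$ and $d:=\operatorname{tr}\big(U(I+U)^{-1}\big)$. For $\gamma>0$, we have
$$\mathbb P(g\in\gamma y+\gamma E)\ \ge\ e^{-\gamma^2R^2/2}\,\mathbb P(g\in\gamma E)\ \ge\ e^{-\gamma^2R^2/2}\det L\ \mathbb P(Lg\in\gamma E).$$
The first inequality follows by translating the Gaussian density, using $E=-E$ and $\cosh\ge1$. The second follows from a change of variables and $\|L\|\le1$.

Since $9\,\mathbb E|Lg|_W^2=d/\kappa$, Markov's inequality gives $\mathbb P(Lg\in\gamma E)\ge1/2$ when $\kappa\gamma^2\ge2d$. As $X$ has the law of $g/|g_0|$, we get
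$$\mathbb P(X\in y+E)\ge\frac{\det L}2\,\mathbb E\big[e^{-R^2g_0^2/2};\ \kappa g_0^2\ge2d\big]=\frac{\det L}{2\sqrt\kappa}\,\mathbb P(g_0^2\ge2d)\ge\frac{e^{-2d}\det L}{\sqrt{8\kappa}}.$$
The last step uses $\mathbb P(|g_0|\ge a)\ge e^{-a^2}/\sqrt2$, which follows from $(a+b)^2/2\le a^2+b^2$. By convexity of the exponential, $(1+u)e^{4u/(1+u)}\le1+e^4u$ for $u\ge0$. Applying this to the eigenvalues of $U$ proves (6).

Now consider points $y_l$ of the ball whose pairwise $W$-distances exceed $2/3$. The sets $y_l+E$ are disjoint, so by (6) there are at most $Q$ of them. Take a maximal such family. Once every $y_l+E$ contains a draw, every point of the ball is within $W$-distance $1$ of a draw. While $j$ of these sets are empty, each draw fills one of them with probability at least $j/Q$. The expected time is thus at most $Q\sum_{j\le Q}1/j$. ∎

From now on, $R:=2K$ and $\delta:=\epsilon/T$.

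**Definition 4 (Accurate selection function).** Given $W\succeq0$, we say that $\mathcal S_t$ is *$W$-accurate* if the following holds. For every $|x|\le R$ and every $\phi_*\in\mathbf F_t$, there is $\bar x$ with $|\bar x|\le2R$ such that
$$\phi_*\in\mathcal C\ \text{ and }\ |X-\bar x|_W\le1\quad\Longrightarrow\quad\mathcal S_t[\mathcal C,X](x)\le\phi_*(x)+\delta.$$

**Theorem 5 (Number of iterations).** *Let Assumption 1 hold, and let each $\mathcal S_t$ be $W_t$-accurate. Then*
$$\mathbb E\,\tau_\epsilon\le TQ(1+\log Q),\qquad Q:=\Lambda_0\max_t\det(I+\Lambda_0W_t)^{1/2},$$
*where $\Lambda_0:=9e^4(1+16K^2)$.*

*Proof.* Set $k_T:=0$. For $t<T$, let $k_t$ be the first index such that the draws $X_t^k$ with $k_{t+1}<k\le k_t$ cover the ball of radius $2R$ within $W_t$-distance $1$. The index $k_{t+1}$ is independent of the draws at time $t$. Hence Lemma 3, applied with radius $2R$, gives $\mathbb E\,k_0\le TQ(1+\log Q)$.

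Let $|x_0|\le1$ and let $(x_t,u_t,v_t)$ be optimal for Problem (1). By stability, $|x_t|\le R$ for $t<T$. We show by backward induction that
$$V_t^{k_t}(x_t)\le V_t(x_t)+(T-t)\delta.$$
This is clear for $t=T$. Let $\phi\in F_{t+1}^{k_{t+1}}$ realize the inequality at time $t+1$, and set $\phi_*:=\mathcal B_t^{v_t}(\phi)$. Then
$$\phi_*(x_t)\le c_t^{v_t}(x_t,u_t)+\phi(x_{t+1})\le V_t(x_t)+(T-t-1)\delta.$$
The function $\phi_*$ is a candidate at every iteration $k>k_{t+1}$. At one of these iterations $k\le k_t$, the draw is within $W_t$-distance $1$ of the point $\bar x$ attached to $(x_t,\phi_*)$. Definition 4 then completes the induction. Taking $t=0$ gives $\tau_\epsilon\le k_0$. ∎

## 4 The tight selection function: upper and lower bounds by a determinant

In this section, $\mathcal S_t[\mathcal C,X]$ minimizes $\phi(X)$ over $\phi\in\mathcal C$. This is the selection function of [1], and we call it *tight*.

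### 4.1 The upper bound

**Theorem 6.** *Let Assumption 1 hold. With the tight selection function, $\mathbb E\,\tau_\epsilon\le TQ(1+\log Q)$, where*
$$Q:=\Lambda_1\max_t\det\big(I+\Lambda_1T\Sigma_t/\epsilon\big)\ \le\ \Lambda\,\mathcal D(\Lambda T^2/\epsilon).$$
*The constants $\Lambda_1$ and $\Lambda$ depend only on $K$.*

*Proof.* Set $z:=(4R+6)/\delta$ and $W_t:=z\Sigma_t+z^2\Sigma_t^2$. We check Definition 4 with $\bar x=x$. Let $X=x+h$ with $|h|_{W_t}\le1$, so that $|\Sigma_th|\le1/z$ and $|h|_{\Sigma_t}^2\le1/z$. The selected function $\phi$ satisfies $\phi(X)\le\phi_*(X)$. Applying (5) to $\phi$ and to $\phi_*$, we get
$$\phi(x)-\phi_*(x)\le4(R+1)|\Sigma_th|+2|h|_{\Sigma_t}^2\le\delta.$$
Since $\det(I+\Lambda_0W_t)^{1/2}\le\det(I+\Lambda_0z\Sigma_t)$, the result follows from Theorem 5 and the second item of Lemma 2. ∎

### 4.2 A delay line

Both of our general lower bounds use the following system. Multiplying the sequence $(s_i)$ by a constant smaller than $1$ shrinks the class of problems, and only changes the constant $\lambda$ in the statements. We may therefore assume that $s_1\le1-\rho$.

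Fix $N\ge1$ and set $S:=\operatorname{diag}(s_1,\dots,s_N)$. A state is $x=(x^{(0)},\dots,x^{(T-1)})\in(\mathbb R^N)^T$. In every mode,
$$Ax:=\rho\,(x^{(1)},\dots,x^{(T-1)},0),\qquad B=0,\qquad b=0,\qquad\psi=0.$$
The optimal continuous control is zero, and we omit it. Each cost will have the form $\langle e,Sx^{(0)}\rangle+d$ with $|e|\le1$. At time $0$ only, it may also contain the term $|x^{(0)}|_S^2$.

Every such problem satisfies Assumption 1 with $K=1$. Item (b) holds with $S_t$ equal to $S$ on the block $x^{(0)}$ and to zero elsewhere. For Item (a), the basic functions at times $i\ge1$ are affine, with gradients of norm at most $s_1/(1-\rho)\le1$. Thus $Z_i^\sigma x=(A^{i-t}x,0)$ and $|\zeta_i^\sigma(0)|\le1$.

### 4.3 The lower bound

We construct a word which is indispensable at $x=0$ but is optimal only on a set of very small probability. This alone is not enough. The algorithm compares a word only with the current candidates, so the word could be selected early, while its competitors are missing. We therefore also show that the competitors are stored first at every time step.

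**Theorem 7.** *With the tight selection function, for all $T\ge1$ and $\epsilon>0$,*
$$\mathcal T(\epsilon)\ge\tfrac13\,\mathcal D\big(\lambda/(T\epsilon)\big),$$
*where $\lambda>0$ depends only on $\rho$ and $s_1$. The bound holds even if accuracy is required only at $x=0$.*

*Proof.* We use the delay line. Set $\beta:=2T\epsilon$, $\omega_i:=s_i/\beta$, $L:=4000$, and
$$r_t:=\#\{i\le N\mid\rho^t\omega_i\ge L\},\qquad J:=\max\big(1,\#\{0\le t<T\mid r_t\ge1\}\big),\qquad n_t:=\sum_{j=t}^{J-1}r_j.$$
At times $t\ge J$ there is a single mode, of cost zero, which we omit from words. At a time $t<J$ there are two kinds of modes:

- the *sign modes* $v\in\{-1,1\}^{r_t}$, of cost $r_t^{-1/2}\sum_{i\le r_t}v_is_ix_i^{(0)}$ (a single mode of cost zero if $r_t=0$);
- a mode $\star$, of cost $-2\epsilon$ if $t\ge1$, and of cost $|x^{(0)}|_S^2-2\epsilon$ if $t=0$.

We have $\phi_t^\sigma(x)=\sum_{j=t}^{J-1}c_j^{v_j}(A^{j-t}x)$. Distinct words give distinct polynomials, so we identify a word with its basic function, and ties have probability zero. We say that a word is *stored* when it belongs to $F_t^k$.

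At $x=0$, each letter $\star$ contributes $-2\epsilon$ and the other letters contribute nothing. Let $\tau_t^\star$ be the first iteration at which $(\star,\dots,\star)$ is stored at time $t$. Accuracy $\epsilon$ at $x=0$ is then impossible before iteration $\tau_0^\star$.

A *sign word* is a word made of sign modes. There are $2^{n_t}$ of them at time $t$, and their minimum is $-\sum_{j=t}^{J-1}\ell_{t,j}$, where
$$\ell_{t,j}(x):=r_j^{-1/2}\rho^{j-t}\sum_{i\le r_j}s_i\,|x_i^{(j-t)}|\qquad(\ell_{t,j}:=0\text{ if }r_j=0).$$

**Step 1: the sign words are stored quickly.** For $1\le t<J$, let $\theta_t$ be the first iteration at which all sign words are stored at time $t$. Set $\theta_J:=0$.

We have $\ell_{t,j}(X)\ge L\beta\,\big|r_j^{-1/2}\sum_{i\le r_j}X_i^{(j-t)}\big|$, and the variable inside the absolute value is standard Cauchy. Hence $\mathbb P(\ell_{t,j}(X)\le2\epsilon)\le1/(LT)$. So, with probability at least $1/2$, all the $\ell_{t,j}(X)$ exceed $2\epsilon$. On that event, the best of all words at $X$ is the sign word opposite to the signs of $X$.

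These signs are uniform and independent of the absolute values of the coordinates. Each sign word is therefore the best word with probability at least $2^{-n_t-1}$. All sign words are candidates after iteration $\theta_{t+1}$, which is independent of the draws at time $t$. As at the end of the proof of Lemma 3,
$$\mathbb E\,\theta_t\le\mathbb E\,\theta_{t+1}+2^{n_t+1}(1+n_t\log2)\le\mathbb E\,\theta_{t+1}+2\cdot4^{n_t}.$$
Since $n_1>\dots>n_{J-1}\ge1$, we obtain
$$\mathbb E\,\theta_t\le4^{n_t+1}. \tag{7}$$

**Step 2: the word $(\star,\dots,\star)$ rarely beats all sign words.** For $t<J$, let $E_t$ be the set on which its basic function is at most $-\sum_j\ell_{t,j}$, and set $\pi_t:=\mathbb P(X\in E_t)$. On $E_t$ we have $\sum_j\ell_{t,j}\le\beta$. On $E_0$ we also have $|x^{(0)}|_S^2\le\beta$. As $r_j\le n_t$, the event $g/g_0\in E_t$ implies
$$\sum_{j=t}^{J-1}\sum_{i\le r_j}\rho^{j-t}\omega_i\,|g_i^{(j-t)}|\le\sqrt{n_t}\,|g_0|\le2n_t+\frac{g_0^2}8.$$
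For $t=0$, it also implies
$$\frac18\sum_{r_0<i\le N}\omega_i\,(g_i^{(0)})^2\le\frac{g_0^2}8.$$
We bound the indicator of each inequality $Y\le Y'$ by $e^{Y'-Y}$. For a standard normal variable $\xi$, we have $\mathbb Ee^{\xi^2/4}=\sqrt2$, $\mathbb Ee^{-a|\xi|}\le1/a$ and $\mathbb Ee^{-a\xi^2/8}=(1+a/4)^{-1/2}$. By independence,
$$\pi_t\le\sqrt2\,(e^2/L)^{n_t}\le324^{-n_t}\qquad(1\le t<J), \tag{8}$$
$$\frac1{\pi_0}\ge\frac1{\sqrt2}\ \prod_{j<J}\prod_{i\le r_j}\frac{\rho^j\omega_i}{e^2}\ \prod_{r_0<i\le N}\Big(1+\frac{\omega_i}4\Big)^{1/2}. \tag{9}$$

**Step 3: the sign words arrive first.** Let $\nu_t$ be the first $k$ such that $X_t^k\in E_t$. For $1\le t<J$ and $M:=2\cdot36^{n_t}$, Equations (7) and (8) give
$$\mathbb P(\nu_t<\theta_t)\le\mathbb P(\theta_t>M)+\mathbb P(\nu_t\le M)\le\frac{4^{n_t+1}}M+\frac M{324^{n_t}}=4\cdot9^{-n_t}.$$
The $n_t$ are distinct positive integers. Hence the event $\Omega:=\{\nu_t\ge\theta_t\text{ for all }1\le t<J\}$ has probability at least $1/2$.

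If $\tau_t^\star\ge\theta_{t+1}$, then all sign words are candidates when $(\star,\dots,\star)$ is first selected at time $t$, and so $\tau_t^\star\ge\nu_t$. This applies to $t=J-1$. Moreover, a word cannot be stored before its tail. On $\Omega$, we therefore have by backward induction
$$\tau_t^\star\ge\tau_{t+1}^\star\ge\nu_{t+1}\ge\theta_{t+1},\qquad\text{hence}\qquad\tau_t^\star\ge\nu_t.$$
The event $\Omega$ depends only on the draws at times $t\ge1$, so it is independent of $\nu_0$. Thus $\mathbb E\,\tau_0^\star\ge1/(2\pi_0)$.

**Step 4: comparison with $\mathcal D$.** Set $\gamma:=(1-\rho)/(2L)$ and fix $i\le N$. We show that $\prod_{j<T}(1+\gamma\rho^j\omega_i)$ is at most the product of the factors of index $i$ in (9). The terms with $\rho^j\omega_i<L$ contribute at most $\exp\big(\min(\omega_i,L)/(2L)\big)$.

If $\omega_i<L$, these are all the terms, and $e^{\omega_i/(2L)}\le(1+\omega_i/4)^{1/2}$. If $\omega_i\ge L$, they contribute at most $e^{1/2}$. In that case there is at least one other term, and $e^{1/2}(1+\gamma a)\le a/e^2$ for all $a\ge L$.

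We conclude that
$$\mathbb E\,\tau_0^\star\ge\frac1{2\sqrt2}\prod_{j<T}\prod_{i\le N}\Big(1+\frac{\gamma\rho^js_i}{2T\epsilon}\Big).$$
Letting $N$ tend to infinity proves the theorem. ∎

## 5 A robust selection function: the square root of the determinant

The proof of Theorem 7 exploits two weaknesses of the tight selection function. A basic function can be useful while being optimal only on a very thin set. Also, many small singular values can add up and bias every comparison. We remove the first weakness by a sup-convolution and the second by a projection.

Sup-convolution is a classical regularization [12], and quadratic test functions appear in the max-plus finite element method [3]. The gain from first to second order is inspired by the construction of approximating polytopes by Dudley [8] and by Bronshtein and Ivanov [7].

Let $P_t$ be the spectral projector of $\Sigma_t$ onto the eigenvalues which are at least $\delta/(32R^2)$. For $\phi\in\mathbf F_t$, set
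$$\widehat\phi(Y):=\sup_{y\in\mathbb R^n}\Big(\phi(y)-\phi_t^o(y)-2|y-Y|_{\Sigma_t}^2\Big).$$
This supremum is finite by (5), and computing it amounts to solving one linear system. The *robust* selection function returns a candidate which minimizes $\widehat\phi(P_tX)$. The algorithm stores $\phi$ itself, so it still produces upper approximations.

**Proposition 8.** *Under Assumption 1, the robust selection function is $W_t$-accurate for $W_t:=8P_t\Sigma_t/\delta$.*

*Proof.* We drop the index $t$. Let $|x|\le R$ and $\chi_*:=\phi_*-\phi^o$, and let $q$ be given by Lemma 2 at $x$. Set $\bar x:=x-q/2$, so that $|\bar x|\le2R$.

Suppose that $|X-\bar x|_W\le1$. Set $Y:=PX$ and $h:=Y-\bar x$. Then
$$|h|_\Sigma^2=|X-\bar x|_{P\Sigma}^2+|(I-P)\bar x|_\Sigma^2\le\delta/8+\delta/8=\delta/4.$$
Since $x-Y=q/2-h$, Equation (5) gives, for every $e\in\mathbb R^n$,
$$\chi_*(x+e)-2|x+e-Y|_\Sigma^2\le\chi_*(x)-2|x-Y|_\Sigma^2+4\langle h,\Sigma e\rangle-|e|_\Sigma^2.$$
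The last two terms sum to at most $4|h|_\Sigma^2\le\delta$. Let $\phi$ be the selected function. Taking $y=x$ in the definition of $\widehat\phi$, we obtain
$$\phi(x)-\phi^o(x)-2|x-Y|_\Sigma^2\ \le\ \widehat\phi(Y)\ \le\ \widehat\phi_*(Y)\ \le\ \chi_*(x)-2|x-Y|_\Sigma^2+\delta.$$
Thus $\phi(x)\le\phi_*(x)+\delta$. ∎

**Theorem 9 (Complexity and optimality of the robust selection function).**

1. *Let Assumption 1 hold. With the robust selection function, $\mathbb E\,\tau_\epsilon\le TQ(1+\log Q)$, where $Q:=\Lambda\,\mathcal N(\Lambda T^2/\epsilon)$ and $\Lambda$ depends only on $K$.*
2. *There is $\lambda>0$, depending only on $\rho$ and $s_1$, with the following property. Consider the least size of a set $F\subset\mathbf F_0$ such that $\min_{\phi\in F}\phi\le V_0+\epsilon$ on the unit ball. Its supremum over the problems of horizon $T$ satisfying Assumption 1 is at least $\mathcal N(\lambda/\epsilon)$. In particular, $\mathcal T(\epsilon)\ge\mathcal N(\lambda/\epsilon)$ whatever the selection functions and the trial points.*

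*Proof.* Each eigenvalue $\mu$ retained by $P_t$ satisfies $1+8\Lambda_0\mu/\delta\le(32R^2+8\Lambda_0)\mu/\delta$. The first item therefore follows from Proposition 8, Theorem 5 and Lemma 2.

The second item is a volume argument, in the spirit of [9]. In the delay line, index the modes by the points $e$ of a finite subset of the unit ball of $\mathbb R^N$, and set
$$c_t^e(x):=\langle e,Sx^{(0)}\rangle+\tfrac12\rho^t|e|_S^2.$$
Let $\Gamma:=\operatorname{diag}(\rho^jS)_{0\le j<T}$. The word $\mathbf e=(e_0,\dots,e_{T-1})$ has the basic function $\frac12|x+\mathbf e|_\Gamma^2-\frac12|x|_\Gamma^2$. If the finite subset is dense enough, then $V_0(x)\le\epsilon-\frac12|x|_\Gamma^2$ on the unit ball.

The ellipsoids $\{x\mid|x+\mathbf e|_\Gamma^2\le4\epsilon\}$, for $\mathbf e\in F$, must therefore cover this ball. We project onto the coordinates for which $\rho^js_i>4\epsilon$ and compare volumes. This gives
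$$\#F\ge\prod_{j<T}\prod_{i\le N}\max\Big(1,\frac{\rho^js_i}{4\epsilon}\Big)^{1/2}.$$
Let $N$ tend to infinity. The last assertion holds because $\#F_0^k\le k$. ∎

## 6 Explicit rates and the constrained linear-quadratic example

### 6.1 Three consequences

We write $\mathcal T_{\rm tight}$ and $\mathcal T_{\rm robust}$ for the two worst-case complexities.

**Corollary 10.**

1. *Fix $T$. Then $\mathcal T_{\rm tight}(\epsilon)$ is finite for every $\epsilon>0$ if and only if $\sum_is_i<\infty$, and $\mathcal T_{\rm robust}(\epsilon)$ is finite for every $\epsilon>0$ if and only if $s_i\to0$.*
2. *Suppose that $s_r>0=s_{r+1}$. Let $\epsilon\to0$, with $T\ge\log(1/\epsilon)/\log(1/\rho)$ and $\log T=o(\log(1/\epsilon))$. Then*
$$\log\mathcal T_{\rm tight}(\epsilon)\sim\frac r2\,\frac{\log^2(1/\epsilon)}{\log(1/\rho)},\qquad\log\mathcal T_{\rm robust}(\epsilon)\sim\frac r4\,\frac{\log^2(1/\epsilon)}{\log(1/\rho)}.$$
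3. *Fix $T$ and let $s_i=i^{-a}$ with $a>0$. As $\epsilon\to0$, $\log\mathcal T_{\rm robust}(\epsilon)$ has the exact order $\epsilon^{-1/a}$. The same holds for $\log\mathcal T_{\rm tight}(\epsilon)$ if $a>1$, whereas $\mathcal T_{\rm tight}(\epsilon)=\infty$ if $a\le1$.*

*Proof.* We apply Theorems 6, 7 and 9. The product $\mathcal D(z)$ is finite exactly when $\sum_is_i<\infty$. The product $\mathcal N(z)$ is finite for every $z$ exactly when $s_i\to0$. This gives the first item.

In the second item, all the arguments of $\mathcal D$ and $\mathcal N$ have the form $z=\epsilon^{-1+o(1)}$. For $i\le r$, both $\sum_{j<T}\log(1+z\rho^js_i)$ and $\sum_{j<T}\log\max(1,z\rho^js_i)$ are then equivalent to $\log^2(1/\epsilon)/(2\log(1/\rho))$.

For the third item, comparison with an integral shows that $\sum_i\log\max(1,zi^{-a})$ has order $z^{1/a}$. So does $\sum_i\log(1+zi^{-a})$ when $a>1$. ∎

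**Remark 11.** For $r=1$, the problems in the proof of Theorem 7 have at most three modes per time step. With $T=\lceil\log(1/\epsilon)/\log(1/\rho)\rceil$, they have only $\epsilon^{-O(1)}$ words. Tight selection can thus be superpolynomially slower than listing all the words.

**Remark 12.** For fixed $n$ and $T$, the proofs of Theorems 6 and 9 give $O(\epsilon^{-n}\log(1/\epsilon))$ and $O(\epsilon^{-n/2}\log(1/\epsilon))$ iterations respectively. When $s_n>0$, the two lower-bound constructions with $T=1$ and $N=n$ show that both exponents are attained.

### 6.2 The example of Akian, Chancelier and Tran

The test problem of [1, Section 6] has dynamics $A_tx+B_tu+vb_t$ and costs $\langle x,C_tx\rangle+\langle u,D_tu\rangle+d_tv^2$. The scalar control $v$ is constrained to an interval, which is replaced by a finite grid of modes.

Here $H_t^v$ does not depend on $v$, and $\eta_t^v=(0,vb_t)$. Assumption 1(b) therefore holds with $S_t$ of rank one, however fine the grid is. Suppose that $K$, $\rho$, the length of the interval and a bound on $|b_t|$ are fixed. Theorem 6 then bounds the expected number of iterations of the algorithm of [1] by
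$$\exp\big(O(\log^2(T/\epsilon))\big),$$
uniformly in the dimension and in the grid.

The square of the logarithm cannot be avoided within this class. Take a delay line with scalar blocks $x^{(0)},\dots,x^{(T)}$, and add $v\in[-1,1]$ to the first block of the next state. Use the running cost $|x|^2+v^2$ and the final cost $|x|^2$. Up to a function of $x$ alone, a word costs $2\sum_t(v_t+\rho^{t+1}x^{(t+1)}/2)^2$. For a fine grid, the volume argument of Theorem 9 shows that at least
$$\prod_{j=1}^T\max\Big(1,\frac{\rho^j}{2\sqrt\epsilon}\Big)$$
basic functions are needed. For $T\ge\log(1/\epsilon)/\log(1/\rho)$, the logarithm of this product is equivalent to $\log^2(1/\epsilon)/(8\log(1/\rho))$.

The numerical data of [1] are more favorable. They are $A_t=0.9I$ and $C_t=0.1I$, with $b_t$ and every column of $B_t$ equal to $\mathbf 1=(1,\dots,1)$. Let $h$ be orthogonal to $\mathbf 1$ and to $M_T\mathbf 1$, where $M_T$ is the matrix of the final cost. Define
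$$h_i:=0.9^{\,i-t}h,\qquad y_T:=M_Th_T,\qquad y_i:=0.1h_i+0.9y_{i+1}.$$
Every $y_i$ is orthogonal to $\mathbf 1$, so $G_iy_{i+1}=0$ and $(h_i,y_i)$ is the solution of the linear part of (3). Since $\langle b_i,y_{i+1}\rangle=0$, we get $\Sigma_th=0$.

Thus $\Sigma_t$ has rank at most two. By (5), every selection in this 25-dimensional experiment depends on the draw only through two linear forms. The draws need only cover a plane, which explains why the dimension is no obstacle there.

## Conclusion

For stable switched linear-quadratic problems, the worst-case cost of uniform sampling is governed by the singular values of the switching and by the decay rate. The algorithm of [1] is dimension-free exactly when these singular values are summable. The robust selection function extends this to all singular values which tend to zero. Up to the factors stated in Theorem 9, its number of iterations matches the worst-case number of basic functions that any selection must keep.

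Our upper and lower bounds differ by powers of $T$ in the arguments of $\mathcal D$ and $\mathcal N$. This does not affect Corollary 10, but we have not determined the exact dependence on very long horizons. Problems without exponential stability are not treated.

## References

[1] M. Akian, J.-P. Chancelier, and B. Tran. A stochastic algorithm for deterministic multistage optimization problems. arXiv:1810.12870, 2018.

[2] M. Akian, J.-P. Chancelier, and B. Tran. Tropical Dynamic Programming for Lipschitz multistage stochastic programming. arXiv:2010.10619, 2020.

[3] M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.*, 47(2):817–848, 2008.

[4] M. Akian, S. Gaubert, S. Liu, and Y. Qi. Tropical low-rank approximation and application to optimal control of N-body systems. arXiv:2604.18785, 2026.

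[5] F. Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524, 2019.

[6] P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

[7] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[9] S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In *50th IEEE Conference on Decision and Control*, 2011. arXiv:1109.5241.

[10] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 116:133–157, 1993.

[11] G. Lan. Complexity of stochastic dual dynamic programming. arXiv:1912.07702, 2019.

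[12] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266, 1986.

[13] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[14] W. M. McEneaney. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. *SIAM J. Control Optim.*, 46(4):1239–1276, 2007.

[15] W. M. McEneaney and L. J. Kluberg. Convergence rate for a curse-of-dimensionality-free method for a class of HJB PDEs. *SIAM J. Control Optim.*, 48(5):3052–3079, 2009.

[16] J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. In *IJCAI*, 2003.

[17] Z. Qu. A max-plus based randomized algorithm for solving a class of HJB PDEs. In *53rd IEEE Conference on Decision and Control*, pages 1575–1580, 2014.

[18] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. arXiv:1912.13278.

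## A A sufficient condition for stability

The following is a standard Lyapunov argument, included to show that the constants do not depend on the dimension.

**Proposition 13.** *Let $0<\alpha<\beta$. Suppose that:*

- *$C_t^v\succeq\alpha I$ for all $t$ and $v$, and $\frac12\nabla^2\psi\succeq\alpha I$;*
- *$\frac12\nabla^2\phi\preceq\beta I$ for every basic function $\phi$, including $\psi$;*
- *the vectors $a_t^v$, $b_t^v$ and $\nabla\psi(0)$ have norm at most $\beta$.*

*Then Assumption 1(a) holds with $\rho=\sqrt{1-\alpha/\beta}$ and with $K$ depending only on $\alpha$ and $\beta$.*

*Proof.* Fix a word and drop the modes from the notation. Write $\frac12\nabla\phi_i(x)=M_ix+m_i$, and set $\Phi_i:=(I+G_iM_{i+1})^{-1}A_i$. Equation (3) gives
$$
\begin{aligned}
x_{i+1}&=\Phi_ix_i+(I+G_iM_{i+1})^{-1}(b_i-G_im_{i+1}),\\
M_i&=C_i+\Phi_i^{\mathsf T}(M_{i+1}+M_{i+1}G_iM_{i+1})\Phi_i,\\
m_i&=a_i+\Phi_i^{\mathsf T}(M_{i+1}b_i+m_{i+1}).
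\end{aligned}
$$
Hence $\alpha I\preceq M_i\preceq\beta I$ and $\Phi_i^{\mathsf T}M_{i+1}\Phi_i\preceq M_i-\alpha I\preceq\rho^2M_i$. It follows that
$$\|\Phi_{i-1}\cdots\Phi_t\|\le\sqrt{\beta/\alpha}\,\rho^{i-t}.$$
Since $p_{i+1}=M_{i+1}x_{i+1}+m_{i+1}$, this bounds $Z_i^\sigma$. Summing a geometric series in the third equation also bounds the vectors $m_i$.

Now set $M:=M_{i+1}$ and $\widetilde G:=M^{1/2}G_iM^{1/2}\succeq0$. Then
$$(I+G_iM)^{-1}=M^{-1/2}(I+\widetilde G)^{-1}M^{1/2},\qquad(I+G_iM)^{-1}G_i=M^{-1/2}(I+\widetilde G)^{-1}\widetilde GM^{-1/2}.$$
These two matrices have norms at most $\sqrt{\beta/\alpha}$ and $1/\alpha$ respectively. The forcing term in the first equation is therefore bounded. A second geometric series bounds the trajectory started at $0$, and hence $\zeta_i^\sigma(0)$. ∎
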